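# Sharp distribution-free bounds on the acceptance of noise covariates in random effect models with known and latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Random effect models for gene expression data combine known covariates with inferred latent factors. Their analytic restricted maximum-likelihood solution, LVREML, accepts a set of covariates only if every direction in their span carries more variance than the residual, and it adds latent factors until this holds. Here we determine how often covariates unrelated to the data pass this check, without any assumption on the expression data. With $n$ samples and no latent factors, $d$ Gaussian noise covariates are accepted with probability at most $\mathbb P(F_{d,n-d}<1/d)$, and this bound is attained for every $n$ and $d$. For large $n$ it is $0.037$ at $d=5$ and $1.7\times10^{-10}$ at $d=20$. With $p<d$ latent factors and $d=o(n)$, the worst-case probability is $\mathbb P(\chi^2_{d-p}<1)+o(1)$, whereas for $p\ge d$ it is one. Hence $d$ noise covariates force at least $d-O(1)$ latent factors into the model, and we show that this persists when $d$ is any fixed fraction of $n$ below one half. The main tool is a deformation of the sample covariance matrix along which the acceptance probability cannot decrease.

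## 1 Introduction

Correlations between samples in gene expression studies are commonly modelled by random effects of known covariates, such as batches or genotypes, and of latent factors [1]. Malik and Michoel [2] derived an analytic restricted maximum-likelihood solution of this model, called LVREML. It comes with an existence condition: the weakest direction in the span of the covariates must explain more variance than an average residual direction. When the condition fails, LVREML includes more latent factors. On yeast data, Malik and Michoel found that large covariate sets make the number of factors level off at a high value, and they read this saturation as a sign of uninformative covariates.

This suggests a question about the reliability of the diagnostic. If the covariates are pure noise, how likely is the condition to hold anyway, and how many latent factors does it take to make it hold? A useful answer cannot assume that the data are white noise, because strong hidden confounders and correlated genes are the norm.

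Earlier work treats related questions. Hill and Thompson [3] calculated how often estimated genetic covariance matrices fail to be positive definite, under a specified Gaussian sampling model. For a single covariate, our question concerns a scalar Gaussian quadratic form. Extremal tail probabilities of such forms have been found by deforming their spectrum monotonically [4,5], a strategy that we borrow, and He et al. [6] showed that every such form lies on either side of its mean with probability above $0.03$. Applied to $d$ covariates one at a time, scalar bounds give at best exponential decay in $d$. For random compressions of a matrix there are concentration results [7] and bounds on the probability of positive semi-definiteness [8,9], but these depend on norms of the matrix.

Here we find the exact worst case over all expression matrices for any number of covariates, in the absence of latent factors. It decays faster than exponentially in $d$. To our knowledge, no sharp bound of this kind was available for $d\ge2$. We then use it to quantify the saturation effect, and to determine how many noise covariates can get through a screening step.

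## 2 Results

### 2.1 The existence condition and noise covariates

Let $Y\in\mathbb R^{n\times m}$ contain the expression levels of $m$ genes in $n$ samples, and let $C=YY^T/m$. The model of [2] is
$$Y=ZV+XW+\epsilon,$$
with $d$ known covariates $Z$, $p$ latent factors $X$, jointly Gaussian random effects $V,W$, and noise of variance $\sigma^2$. Let $C_{11}$ and $C_{22}$ be the compressions of $C$ to the span $\mathcal H$ of the covariates and to $\mathcal H^\perp$. There remain $q=n-d-p\ge1$ residual dimensions. The LVREML factors are the top $p$ eigenvectors of $C_{22}$, and the estimate $\hat\sigma_p^2$ is the mean of its $q$ smallest eigenvalues. The existence condition [2, Theorems 1 and 4] is
$$\lambda_{\min}(C_{11})>\hat\sigma_p^2. \tag{1}$$
It says that the estimated covariance matrix of the known effects is positive definite. When it holds we call the covariates *accepted*. Because $\hat\sigma_p^2$ is non-increasing in $p$, condition (1) holds from some value $p^*$ onwards, with $p^*=\infty$ if it never holds. LVREML cannot return fewer than $p^*$ factors, so $p^*$ is the saturation level.

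We call the covariates *noise* if $\mathcal H$ is uniformly distributed and independent of $Y$, as when $Z$ has independent standard Gaussian entries. Equivalently, $Z$ may be fixed and the law of $Y$ invariant under rotations of sample space. We study
$$\Pi(n,d,p)=\sup_C\ \mathbb P\bigl(\lambda_{\min}(C_{11})>\hat\sigma_p^2\bigr)=\sup_C\ \mathbb P(p^*\le p).$$
All upper bounds below remain valid if the model also contains $d_0$ genuine covariates, with $n$ replaced by $n-d_0$ (Section S1).

### 2.2 Without latent factors, the existence condition is a test of known size

For independent chi-square variables, put
$$\alpha(d,q)=\mathbb P\bigl(\chi_d^2<\chi_q^2/q\bigr)=\mathbb P(F_{d,q}<1/d).$$
Our main result (Theorem 1) is that for all $1\le d<n$,
$$\Pi(n,d,0)=\alpha(d,n-d).$$
The worst case is a covariance matrix that is isotropic except for one direction of *reduced* variance. As $q\to\infty$, the bound tends to $\mathbb P(\chi_d^2<1)$:

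| $d$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\mathbb P(\chi^2_d<1)$ | 0.39 | 0.20 | 0.090 | 0.037 | $1.7\times10^{-4}$ | $1.7\times10^{-10}$ |

In a large study, the mere existence of the solution for five prespecified covariates therefore rejects, at the 5% level, the hypothesis that they are noise. This holds whatever the number and strength of the hidden confounders.

### 2.3 Each noise covariate costs one latent factor

Latent factors lower $\hat\sigma_p^2$ and make acceptance easier. In the worst case, each factor cancels exactly one covariate (Theorem 2):
$$\Pi(n,d,p)=\begin{cases}\mathbb P(\chi^2_{d-p}<1)+o(1)&\text{if }p<d\text{ and }d/n\to0,\\ 1&\text{if }p\ge d.\end{cases}$$
For example, with asymptotic confidence above 96%, at most $p^*+4$ of a prespecified set of $o(n)$ covariates are noise.

When $d$ is comparable to $n$, we prove that $\Pi(n,d,p)\to0$ as $d-p\to\infty$, provided a fixed fraction of the dimensions remains residual. Hence for $d\le(\frac12-\varepsilon)n$, noise covariates give $p^*\ge d-O(1)$ in probability, uniformly over all expression data. Conversely, a fit with at least as many latent factors as covariates gets no guaranteed protection from (1).

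### 2.4 Screening admits at most of order $N^{2/3}$ out of $N$ noise candidates

In practice, covariates are selected from $N$ candidates using the expression data, which favours acceptance. The effect of this is limited (Theorem 3). Without latent factors, and with probability tending to one as $N\to\infty$, no subset of between $5N^{2/3}$ and $n/2$ noise candidates is accepted, however it is chosen. The exponent is optimal: for the worst-case $C$, the $\lfloor N^{2/3}\rfloor$ candidates ranked highest by the univariate screen of [2] are accepted with probability tending to one.

## 3 Discussion

Condition (1) was introduced to keep a variance estimate positive. We have shown that it also provides false-positive control for arbitrary expression data, and that the saturation level gives a confidence bound on the number of noise covariates. The underlying inequality is not specific to gene expression. In the limit of large $n$ it states that a centred Gaussian matrix quadratic form of size $d$ is positive definite with probability at most $\mathbb P(\chi_d^2<1)$ (Corollary 1).

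For $p\ge1$, condition (1) does not ensure that the *joint* covariance of known and latent effects is positive semi-definite. If
$$C=\begin{pmatrix}4&3&0\\3&4&0\\0&0&2\end{pmatrix},\qquad Z=(1,0,0)^T,\qquad p=1,$$
then (1) holds, but the formulas of [2] give two effect variances equal to 2 and a covariance equal to 3. Our upper bounds apply equally to any stronger condition that excludes such cases.

Three limitations remain. We have not found the exact finite-sample value of $\Pi$ for $0<p<d$. The proofs use rotational invariance and do not cover permuted genotypes. Finally, we treated screening and latent factors separately, so the confidence bound of Section 2.3 does not apply directly to the screened yeast covariates in [2].

## 4 Methods

All results are analytic. Their formal statements and proofs are given in the Supplementary Methods below.

# Supplementary Methods

## S1 Preliminary results

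We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $P_{\mathcal V}$ for the orthogonal projection on a subspace $\mathcal V$, and $\lambda(\mathcal V)$ for the smallest eigenvalue of $C$ compressed to $\mathcal V$. Condition (1) is invariant under $C\mapsto aC+bI$ with $a>0$, so we may let $C$ be any symmetric matrix.

Suppose that $d_0$ further covariates, independent of the noise covariates, are present. Compress $C$ to their orthogonal complement. The projected noise covariates span a uniform subspace there, $C_{22}$ is unchanged, and $\lambda_{\min}(C_{11})$ does not decrease. This justifies the last statement of Section 2.1.

We use two standard inequalities. The first is the Efron–Stein inequality [10, Theorem 3.1], and the second is concentration on the rotation group [11, Theorem 5.17].

**Lemma 1.** *Let $\xi$ be a bounded function of independent variables $z_1,\dots,z_d$, and let $\xi_i$ be any bounded function of all of them except $z_i$. Then $\operatorname{Var}\xi\le\sum_i\mathbb E(\xi-\xi_i)^2$.*

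**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for $j\ge3$, every function $\xi$ on $SO(j)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\mathbb P(|\xi-\mathbb E\xi|>s)\le2\exp(-c_0js^2/L^2)$ under Haar measure.*

We also need the following properties of $\alpha$.

**Lemma 3.** *If $d\le q$, then $\alpha(d,q)\le(4/d)^{d/2}$. Moreover, $\alpha(d,q)\to\mathbb P(\chi_d^2<1)$ as $q\to\infty$, uniformly in $d$.*

*Proof.* By Markov's inequality,
$$\alpha(d,q)\le\mathbb E\exp\Bigl[\tfrac d4\bigl(\chi_q^2/q-\chi_d^2\bigr)\Bigr]=\Bigl(1-\frac d{2q}\Bigr)^{-q/2}\Bigl(1+\frac d2\Bigr)^{-d/2}.$$
The first factor is at most $2^{d/2}$, because $1-y\ge4^{-y}$ on $[0,\frac12]$. The second is at most $(2/d)^{d/2}$. The limit holds because $\chi_q^2/q\to1$ in probability and all chi-square densities are bounded by 1 on $[\frac12,\infty)$. ∎

## S2 The model without latent variables

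In this section $q=n-d$. Let $U=(U_1,U_2)$ be Haar distributed on $O(n)$, with the $d$ columns of $U_1$ spanning $\mathcal H$, and write
$$U^TCU=\begin{pmatrix}M&R^T\\R&S\end{pmatrix},\qquad\lambda=\lambda_{\min}(M),\qquad\Delta=\lambda-\frac{\operatorname{tr}S}q.$$
Condition (1) reads $\Delta>0$. Since $\operatorname{tr}S=\operatorname{tr}C-\operatorname{tr}M$, the quantity $\Delta$ depends on $U$ only through $M$.

### S2.1 A divergence identity

Assume that $C$ has distinct eigenvalues. Let $\delta\ge0$ be the discriminant of $M$, with $\delta=1$ if $d=1$. Where $\delta>0$, let $v$ be a unit eigenvector of $M$ for $\lambda$ and put $\beta=|Rv|$. Call $U$ *regular* if $\delta>0$ and $\beta>0$.

Almost every $U$ is regular. Indeed, $\delta$ is a real-analytic function of $\mathcal H$ on the connected Grassmannian, and it is non-zero when $\mathcal H$ is spanned by eigenvectors of $C$. If $\beta=0$, then $\mathcal H$ contains one of the $n$ eigenlines of $C$, which has probability zero.

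At a regular $U$, define
$$u=Rv/\beta,\qquad P=uu^T,\qquad s=u^TSu,\qquad r=Su-su,$$
$$\Omega=SP-PS=ru^T-ur^T,\qquad H=\Omega R\in\mathbb R^{q\times d}.$$
The matrix $H$ does not depend on the sign of $v$ and is smooth on the regular set.

For $K\in\mathbb R^{q\times d}$, let $\partial_K$ denote the derivative at $\theta=0$ along the curve $U\exp\theta\left(\begin{smallmatrix}0&-K^T\\K&0\end{smallmatrix}\right)$. Block multiplication gives
$$\partial_KM=R^TK+K^TR,\qquad\partial_KR=SK-KM,\qquad\partial_KS=-RK^T-KR^T.\tag{S1}$$
For a field $G$ with values in $\mathbb R^{q\times d}$, let $\operatorname{div}G$ be the trace of the linear map $K\mapsto\partial_KG$. If $G$ is smooth on all of $O(n)$, invariance of Haar measure gives $\mathbb E\operatorname{div}G=0$.

**Lemma 4.** *At every regular $U$ we have $\partial_HM=0$, $\partial_H\beta^2=2\beta^2|r|^2$, and*
$$\operatorname{div}H=\|S\|^2+\|R\|^2-q\lambda^2-q|R^Tu|^2-2|r|^2+q(s+\lambda)\Delta.\tag{S2}$$

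*Proof.* Let $\mathcal K=\{\Omega'R:\Omega'^T=-\Omega'\}$. By (S1), $\partial_KM=0$ for $K\in\mathcal K$, and hence also $\partial_Kv=0$. In particular this holds for $K=H$. Since $Hv=\beta r$, we get $\partial_H(Rv)=\beta(S-\lambda I)r$ and $\partial_H\beta^2=2\beta^2|r|^2$.

For the divergence, write
$$\partial_KH=\Omega\,\partial_KR+[\partial_KS,P]R+[S,\partial_KP]R.$$
The map $K\mapsto AKB$ has trace $\operatorname{tr}A\operatorname{tr}B$, and the map $K\mapsto AK^TB$ has trace $\operatorname{tr}(A^TB)$.

The first term has trace $d\operatorname{tr}(\Omega S)-\operatorname{tr}\Omega\operatorname{tr}M=0$, because $\Omega$ is skew-symmetric.

The second term equals
$$-RK^TPR-KR^TPR+PRK^TR+PKR^TR.$$
The traces of its first and third parts cancel, leaving $\|R\|^2-q|R^Tu|^2$.

In the third term, $\partial_KP=wu^T+uw^T$, where
$$w=\partial_Ku=\beta^{-1}(I-P)\bigl[(S-\lambda I)Kv+R\,\partial_Kv\bigr].$$
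The contribution of $R\,\partial_Kv$ is a linear map of $K$ that vanishes on $\mathcal K$. It also takes values in $\mathcal K$, since a commutator of symmetric matrices is skew-symmetric. Its square is therefore zero, and so is its trace.

The other contribution has the form $K\mapsto\Phi(Kv)$. It has the same trace as the map $y\mapsto\Phi(y)v$ on $\mathbb R^q$. With $w=\beta^{-1}(I-P)(S-\lambda I)y$, which is orthogonal to $u$,
$$\Phi(y)v=\beta\,[S,wu^T+uw^T]\,u=(I-P)(S-sI)(I-P)(S-\lambda I)y.$$
Let $S'$ be the compression of $S$ to $u^\perp$. Then $\|S'\|^2=\|S\|^2-s^2-2|r|^2$ and $\operatorname{tr}S'=q(\lambda-\Delta)-s$. The trace is thus
$$\|S'\|^2-(s+\lambda)\operatorname{tr}S'+(q-1)s\lambda=\|S\|^2-2|r|^2-q\lambda^2+q(s+\lambda)\Delta.$$
Adding the three traces gives (S2). ∎

**Lemma 5.** *For every smooth function $g$ on $\mathbb R$, $\mathbb E[g(\Delta)\operatorname{div}H]=0$.*

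*Proof.* Fix a smooth non-decreasing function $\zeta$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $\eta>0$, the field $g(\Delta)\zeta(\delta/\eta)\zeta(\beta^2/\eta)H$, extended by zero, is smooth on $O(n)$. Both $\Delta$ and $\delta$ are functions of $M$, so by Lemma 4 its divergence is
$$g(\Delta)\,\zeta(\delta/\eta)\Bigl[\zeta(\beta^2/\eta)\operatorname{div}H+2|r|^2\,\frac{\beta^2}\eta\,\zeta'(\beta^2/\eta)\Bigr].$$
This has mean zero. It is bounded uniformly in $\eta$, by (S2) and because $y\zeta'(y)$ is bounded. As $\eta\to0$ it converges to $g(\Delta)\operatorname{div}H$ at every regular $U$. ∎

### S2.2 The extremal covariance matrix

**Theorem 1.** *For $1\le d<n$ and every symmetric $C$,*
$$\mathbb P\Bigl(\lambda_{\min}(C_{11})>\frac{\operatorname{tr}C_{22}}{n-d}\Bigr)\le\alpha(d,n-d).$$
*Equality holds for $C=I-\frac12xx^T$, where $x$ is a unit vector.*

*Proof.* The matrix $I-\frac12xx^T$ is equivalent to $-xx^T$. For the latter, $\Delta=|U_2^Tx|^2/q-|U_1^Tx|^2$. This is almost surely non-zero, and it is positive with probability $\alpha(d,q)$.

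Since $\Delta$ is continuous in $C$, Fatou's lemma shows that $\mathbb P(\Delta>0)$ is lower semicontinuous in $C$. It therefore suffices to prove the bound when $C$ has distinct eigenvalues. Shift $C$ so that its smallest eigenvalue is $-1$, with unit eigenvector $x$, and define
$$C_t=C(I+tC)^{-1},\qquad0\le t<1.$$
Each $C_t$ has distinct eigenvalues, $\dot C_t=-C_t^2$, and $(1-t)C_t\to-xx^T$ as $t\to1$.

Evaluate all quantities of Section S2.1 at $C_t$. The diagonal blocks of $U^TC_t^2U$ are $M^2+R^TR$ and $S^2+RR^T$. Hence, at a regular $U$,
$$q\dot\Delta_t=\|S\|^2+\|R\|^2-q\lambda^2-q\beta^2.$$
Because $|R^Tu|\ge v^TR^Tu=\beta$, comparison with (S2) gives
$$\dot\Delta_t\ge q^{-1}\operatorname{div}H-(s+\lambda)\Delta_t.$$

Fix $t_1<1$. The map $t\mapsto\Delta_t$ is Lipschitz on $[0,t_1]$, uniformly in $U$. Multiply the last inequality by $\eta^{-1}\zeta'(\Delta_t/\eta)\ge0$ and integrate over $U$ and $t$. The divergence term vanishes by Lemma 5, and we obtain
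$$\mathbb E\,\zeta(\Delta_{t_1}/\eta)-\mathbb E\,\zeta(\Delta_0/\eta)\ge-\int_0^{t_1}\mathbb E\Bigl[(s+\lambda)\,\frac{\Delta_t}\eta\,\zeta'(\Delta_t/\eta)\Bigr]dt.$$
The expression in brackets is uniformly bounded and tends to zero pointwise as $\eta\to0$. Therefore
$$\mathbb P(\Delta_0>0)\le\mathbb P(\Delta_{t_1}>0).$$
As $t_1\to1$, the variable $(1-t_1)\Delta_{t_1}$ converges to the value of $\Delta$ for $-xx^T$, which is almost surely non-zero. The right-hand side thus tends to $\alpha(d,q)$. ∎

**Corollary 1.** *Let $A$ be a symmetric $j\times j$ matrix and let $G$ be a $j\times d$ matrix of independent standard Gaussians. Then $G^TAG-(\operatorname{tr}A)I_d$ is positive definite with probability at most $\mathbb P(\chi_d^2<1)$. Equality holds for $j=1$, $A=-1$.*

*Proof.* Apply Theorem 1 to $C=A\oplus0$ and let $n\to\infty$. The first $j$ rows of $\sqrt n\,U_1$ converge in law to $G$, so $n\Delta$ converges in law to $\lambda_{\min}(G^TAG)-\operatorname{tr}A$. The bound follows from the portmanteau theorem and Lemma 3. For $A=-1$, the event is $\|G\|^2<1$. ∎

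## S3 The full model

With latent factors, the residual subspace depends on the covariates through an eigenvalue problem. We handle this by first testing a second set of noise covariates, drawn inside $\mathcal H^\perp$, against $\hat\sigma_p^2$. We then show that $\mathcal H^\perp$ is representative enough of $\mathbb R^n$ for the conclusion to carry over to $\mathcal H$.

### S3.1 Noise covariates in the restricted subspace

**Lemma 6.** *Let $1\le h<q$. Given $\mathcal H$, let $\mathcal V$ be a uniform subspace of $\mathcal H^\perp$ of dimension $p+h$. Then*
$$\mathbb P\bigl(\lambda(\mathcal V)>\hat\sigma_p^2\mid\mathcal H\bigr)\le\alpha(h,q-h).$$

*Proof.* Let $\mathcal Q\subset\mathcal H^\perp$ be spanned by eigenvectors for the $q$ smallest eigenvalues of $C_{22}$. The mean eigenvalue of $C$ on $\mathcal Q$ is $\hat\sigma_p^2$. The intersection $\mathcal V_0=\mathcal V\cap\mathcal Q$ almost surely has dimension $h$ and is uniform in $\mathcal Q$. If $\lambda(\mathcal V)>\hat\sigma_p^2$, then $\lambda(\mathcal V_0)>\hat\sigma_p^2$, and the mean eigenvalue on the complement of $\mathcal V_0$ in $\mathcal Q$ must be below $\hat\sigma_p^2$. Now apply Theorem 1 in $\mathcal Q$. ∎

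The next lemma adapts the approach of Klartag and Regev [12] to sampling a subset of the sphere by a random subspace. As in their work, we remove one dimension at a time and treat the harmonics of degree two separately. Put $\psi(y)=\sqrt{1-\log y}$ for $0<y\le1$. The function $y\psi(y)$ is increasing and at most 1.

**Lemma 7.** *Let $1\le l<n-d$ and $c=n-d-l+1$. Let $f$ be a measurable function on the $l$-dimensional subspaces of $\mathbb R^n$, with values in $[0,1]$ and mean $\gamma$. Let $F(\mathcal H)$ be its mean over the subspaces contained in $\mathcal H^\perp$. Then $\mathbb EF=\gamma$ and*
$$\operatorname{Var}F\le\frac{dl}{4c(n-d)}.\tag{S3}$$
*If $c\ge\varepsilon n$ and $0<a<\gamma/2$, then*
$$\mathbb P(F\le a)\le\frac{O(1)+O_a(1/n)}{\gamma\,[\psi(a)-\psi(\gamma/2)]^2},\tag{S4}$$
*where constants in $O(\cdot)$ depend only on $\varepsilon$, and those in $O_a(\cdot)$ only on $\varepsilon$ and $a$.*

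*Proof.* Rotational invariance gives $\mathbb EF=\gamma$. Let $\mathcal H$ be spanned by independent Gaussian vectors $z_1,\dots,z_d$. Condition on $z_1,\dots,z_{d-1}$ and identify their orthogonal complement with $\mathbb R^j$, where $j=n-d+1=l+c$. The normalized projection $u$ of $z_d$ is uniform on its unit sphere. Let $\mathcal V$ be a uniform $l$-dimensional subspace of $u^\perp$. Then
$$F=(Tf)(u):=\mathbb E[f(\mathcal V)\mid u].$$
Write $\mu$ for the conditional mean of $F$.

We first diagonalize $TT^*$. It commutes with rotations, so it is scalar on the spherical harmonics of each degree, and it annihilates odd functions. If $\mathcal A$ is a uniform subspace of a fixed subspace $\mathcal B$, the moments of the beta distribution give
$$\mathbb E\,(w^TP_{\mathcal A}w)^i=\frac{(\frac12\dim\mathcal A)_i}{(\frac12\dim\mathcal B)_i}\,(w^TP_{\mathcal B}w)^i,$$
where $(\cdot)_i$ is the rising factorial. This polynomial identity extends to complex $w$.

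Take $w\ne0$ with $w^Tw=0$, so that $(w^Tu)^{2i}$ is harmonic. Apply the identity first to the line through $u$ inside $\mathcal V^\perp$, and then to $\mathcal V$ inside $u^\perp$. Since $w^TP_{\mathcal B^\perp}w=-w^TP_{\mathcal B}w$, the eigenvalue in degree $2i$ is
$$\kappa_i=\frac{(1/2)_i\,(l/2)_i}{(c/2)_i\,((j-1)/2)_i}.$$
This sequence is non-increasing, with $\kappa_1=l/(c(n-d))$ and $\kappa_2\le3/c^2$. The conditional variance of $F$ is therefore at most $\kappa_1/4$, and Lemma 1 gives (S3).

Now let $c\ge\varepsilon n$. Still conditionally, write $F-\mu=F_2+F_{\ge4}$, where $F_2=u^TAu$ with $\operatorname{tr}A=0$ is the component of degree two. Then $\mathbb EF_{\ge4}^2\le\kappa_2=O(n^{-2})$, and
$$\frac{2\|A\|^2}{j(j+2)}=\mathbb EF_2^2=\mathbb E[f(\mathcal V)\,u^TAu]=-\frac1c\,\mathbb E[f(\mathcal V)\,\xi],\qquad\xi=\operatorname{tr}(AP_{\mathcal V}).$$
The variable $\xi$ has mean zero and is a $2\|A\|$-Lipschitz function of a Haar rotation. By Lemma 2,
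$$|\mathbb E[f(\mathcal V)\xi]|\le\int_0^\infty\min\{\mu,\mathbb P(|\xi|>y)\}\,dy=O\bigl(\mu\psi(\mu)\|A\|/\sqrt j\bigr).$$
Combining the last two displays gives $\mathbb EF_2^2=O(\mu^2\psi(\mu)^2/n)$.

For a standard Gaussian vector $g\in\mathbb R^j$ we have $\mathbb E(g^TAg)^4\le60\|A\|^4$ and $\mathbb E|g|^8\ge j^4$. Hence $\mathbb EF_2^4=O((\mathbb EF_2^2)^2)=O(n^{-2})$. Markov's inequality, applied to $F_2^4$ and $F_{\ge4}^2$, yields
$$\mathbb P(|F-\mu|>a/2)=O_a(n^{-2}).$$

Put $\phi(y)=\psi(\max\{y,a\})$ and $\nu=\max\{\mu,a\}$. If $|F-\mu|\le a/2$, then every $y\ge a$ between $F$ and $\mu$ satisfies $y\ge\nu/2$. Since $|\psi'(y)|=1/(2y\psi(y))$, in this case
$$|\phi(F)-\phi(\mu)|\le\frac{|F-\mu|}{\nu\psi(\nu)}.$$
Otherwise we use $0\le\phi\le\psi(a)$. Together these give $\mathbb E(\phi(F)-\phi(\mu))^2\le O(n^{-1})+O_a(n^{-2})$. By Lemma 1, the unconditional variance of $\phi(F)$ is at most $O(1)+O_a(1/n)$.

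Finally, $\mathbb P(F\ge\gamma/2)\ge\gamma/2$, because $F\le1$ and $\mathbb EF=\gamma$. Comparing two independent copies of $F$ gives
$$\operatorname{Var}\phi(F)\ge\mathbb P(F\le a)\,\frac\gamma2\,[\psi(a)-\psi(\gamma/2)]^2,$$
which proves (S4). ∎

### S3.2 The number of latent variables forced by noise covariates

**Theorem 2.** *Let $q=n-d-p\ge1$ and $k=d-p$.*

*(a) If $k\ge1$ and $n>2d$, then*
$$\alpha(k,q)\le\Pi(n,d,p)\le\alpha(k,n-2d)+\frac54\Bigl(\frac d{n-2d}\Bigr)^{2/3}.$$
*In particular, $\Pi(n,d,p)-\mathbb P(\chi_k^2<1)\to0$ uniformly as $d/n\to0$.*

*(b) For every $\varepsilon>0$, $\Pi(n,d,p)\to0$ as $k\to\infty$, uniformly over all $n,d,p$ with $q\ge\varepsilon n$.*

*(c) If $k\le0$, then $\Pi(n,d,p)=1$.*

*Proof.* We begin with the upper bounds. Fix $C$, a number $\gamma\in(0,1)$, and an integer $h$ with $1\le h\le k$ and $h<q$. Put $l=p+h\le d$. For a uniform $l$-dimensional subspace $\mathcal V$ of $\mathbb R^n$, choose $t$ such that
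$$\mathbb P(\lambda(\mathcal V)>t)\le\gamma\le\mathbb P(\lambda(\mathcal V)\ge t).$$
Let $f$ be the multiple of the indicator of $\{\lambda(\mathcal V)\ge t\}$ that has mean $\gamma$, and define $F$ as in Lemma 7.

If (1) holds, then $\lambda(\mathcal H)>t$ or $\hat\sigma_p^2<t$. The first event has probability at most $\gamma$, because $\mathcal V$ can be drawn inside $\mathcal H$. On the second event, Lemma 6 gives $F\le\alpha(h,q-h)$. Hence
$$\mathbb P(p^*\le p)\le\gamma+\mathbb P\bigl(F\le\alpha(h,q-h)\bigr).\tag{S5}$$

For (a), take $h=k$, so that $l=d$ and $q-h=n-2d$. Let $\rho=d/(n-2d)$ and $\gamma=\alpha(k,n-2d)+\rho^{2/3}$. We may assume $\gamma<1$, since the bound is otherwise trivial. By (S3), $\operatorname{Var}F\le\rho^2/4$. Chebyshev's inequality then bounds the last term of (S5) by $\rho^{2/3}/4$.

For (b), take $h=\min\{k,\lfloor q/2\rfloor\}$. As $k\to\infty$, both $n$ and $h$ tend to infinity, and $c=q-h+1\ge\varepsilon n/2$. By Lemma 3, $\alpha(h,q-h)$ is eventually below any fixed $a\in(0,\gamma/2)$. Equations (S4) and (S5) give
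$$\limsup\Pi(n,d,p)\le\gamma+\frac{O(1)}{\gamma\,[\psi(a)-\psi(\gamma/2)]^2}.$$
Let $a\to0$ and then $\gamma\to0$.

For the lower bound in (a), fix a $p$-dimensional subspace $\mathcal L$ and a unit vector $x\perp\mathcal L$, and take $C=\tau P_{\mathcal L}-xx^T$. Almost surely, $\mathcal H_0=\mathcal H\cap\mathcal L^\perp$ and $\mathcal Q_0=\mathcal H^\perp\cap\mathcal L^\perp$ have dimensions $k$ and $q$. As $\tau\to\infty$, the $p$ largest eigenvalues of both $C_{11}$ and $C_{22}$ diverge. The remaining ones converge to the eigenvalues of $-xx^T$ compressed to $\mathcal H_0$ and $\mathcal Q_0$, respectively. Thus
$$\lambda_{\min}(C_{11})-\hat\sigma_p^2\longrightarrow|P_{\mathcal Q_0}x|^2/q-|P_{\mathcal H_0}x|^2.$$
The subspaces $\mathcal H_0$ and $\mathcal Q_0$ are orthogonal, and their joint law is invariant under rotations of $\mathcal L^\perp$. The limit is therefore positive with probability $\alpha(k,q)$, and Fatou's lemma gives the lower bound. The asymptotic statement in (a) follows from Lemma 3.

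For (c), let $C$ be a projection of rank $d$. Almost surely $C_{11}$ is positive definite, while $C_{22}$ has rank at most $d\le p$, so that $\hat\sigma_p^2=0$. ∎

## S4 Selecting covariates

The screen of [2] ranks unit-norm candidates $z$ by their single-covariate variance estimate, which is an increasing function of $z^TCz$. We take the candidates to be orthonormal, as genotype principal components are.

**Theorem 3.** *Let $z_1,\dots,z_N$ be a uniformly distributed orthonormal system in $\mathbb R^n$, and let $p=0$.*

*(a) For every $C$, the probability that some subset of size $d$ with $5N^{2/3}\le d\le n/2$ is accepted is at most $2^{1-5N^{2/3}}$.*

*(b) For $C=I-\frac12xx^T$ with $|x|=1$, the $\lfloor N^{2/3}\rfloor$ highest-ranked candidates are accepted with probability tending to one as $N\to\infty$.*

*Proof.* Each fixed subset spans a uniform subspace. By Theorem 1 and Lemma 3, the expected number of accepted subsets of a size $d$ in the stated range is at most
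$$\binom Nd\Bigl(\frac4d\Bigr)^{d/2}\le\Bigl(\frac{2eN}{d^{3/2}}\Bigr)^d\le2^{-d}.$$
Summing over $d$ proves (a).

For (b), let $d=\lfloor N^{2/3}\rfloor$. For this $C$, condition (1) is $|P_{\mathcal H}x|^2<1/(n-d+1)$, so it suffices that $n|P_{\mathcal H}x|^2<1$. We may write $z_i^Tx=g_i/|g|$ with $g$ standard Gaussian in $\mathbb R^n$. The screen selects the $d$ smallest of $|g_1|,\dots,|g_N|$.

The density of $|g_1|$ at zero is $\sqrt{2/\pi}$. By the law of large numbers for order statistics, the $i$th smallest value is $\sqrt{\pi/2}\,i/N$ up to an error that is $o(d/N)$ in probability, uniformly for $i\le d$. Since $|g|^2/n\to1$,
$$n|P_{\mathcal H}x|^2=\frac\pi2\cdot\frac{d^3}{3N^2}+o(1)\longrightarrow\frac\pi6<1$$
in probability. ∎
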